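# Asymptotic efficiency of the AIC for the Lasso in high-dimensional generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The AIC for the Lasso in generalized linear models was derived for a fixed number $p$ of regressors, yet it has been seen to work when $p$ exceeds the sample size $n$. We prove its validity in that case. The design is fixed, and its sparse submodels have bounded condition numbers and small leverages. The true natural parameters are bounded, but need not be sparse or linear in the regressors. The candidates are all Lasso fits with bounded natural parameters and with active sets below a cap; for sub-Gaussian designs the cap can be $n$ divided by a power of $\log(np)$. Up to a term common to all candidates, the AIC estimates their Kullback-Leibler losses uniformly, with an arbitrarily small relative error and a remainder of order $\log^{13}(np)$. Its minimizer is therefore asymptotically efficient when the best loss dominates this remainder. This holds for the penalty that counts active variables and, given an adequate pilot estimator, for the trace penalty. The main tool is a coupling of the estimator and its active set with their counterparts under Gaussian responses. A logistic example shows that the condition on sparse eigenvalues cannot be dropped.

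**MSC 2020 subject classifications:** Primary 62J07, 62J12; secondary 62E17.

**Keywords and phrases:** Degrees of freedom, information criterion, Kullback-Leibler divergence, oracle inequality, tuning parameter, universality.

**Contents**

1. Introduction
2. Setting and assumptions
3. Limiting distribution
4. Bias evaluation
5. Selection of the regularization parameter
6. Examples
7. Discussion

Appendix

References

## 1. Introduction

The accuracy of the Lasso (Tibshirani 1996) depends on its regularization parameter $\lambda$. For prediction, one would like a rule for $\lambda$ that contains no arbitrary constant, needs no refitting, and is asymptotically efficient in the sense of Shibata (1981) and Li (1987). That is, the ratio of its loss to the smallest loss among the candidates should tend to one.

In Gaussian linear regression, the identity of Stein (1981) shows that the number of active variables is an unbiased correction to the training error (Efron et al. 2004; Zou, Hastie and Tibshirani 2007; Tibshirani and Taylor 2012). Bellec and Zhang (2021) bounded the variance of the resulting criterion and obtained oracle inequalities for finite families of estimators. Miolane and Montanari (2021) justified such tuning for Gaussian designs with $p$ proportional to $n$.

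Stein's identity is not available for binary or count responses. Ninomiya and Kawano (2016) therefore evaluated the bias asymptotically with $p$ fixed. They obtained an AIC whose penalty is a trace formed from two information matrices on the active set, and they left two observations unexplained. First, the criterion was competitive with cross-validation even for $n=100$ and $p=1000$. Second, its penalty was close to twice the number of active variables, so that the effects of selection and shrinkage seemed to cancel as in the Gaussian case.

Existing theory does not account for these observations. Zhang, Li and Tsai (2010) and Flynn, Hurvich and Simonoff (2013) proved efficiency of AIC-type rules in generalized linear models. The latter result requires $p/n\to0$, a penalty level of order at most $n^{-1/2}$ per observation, and an approximation error of the full model that dominates $p$. The bias correction is then negligible compared with the loss. Approximate leave-one-out and related estimators have been studied for nonsmooth penalties (Auddy et al. 2023; Bellec 2022). Those results concern random designs with $p$ proportional to $n$, and their errors are controlled relative to $n$. In a sparse problem, the loss to be estimated is much smaller than $n$.

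This paper addresses both observations for fixed designs with $p\gg n$. We assume bounded natural parameters, bounded sparse eigenvalues and small leverages, and we consider fits whose active sets lie below a cap. We need no irrepresentable condition and no lower bound on the nonzero coefficients. The active set may remain random in the limit, so it cannot be replaced by a deterministic set as in the theory for fixed $p$.

We keep the likelihood that defines the estimator, and replace the responses by Gaussian variables with the same means and variances. For this surrogate, the trace of Ninomiya and Kawano (2016) is exactly the divergence in Stein's identity. The difficulty is to return to the original responses, because the trace is discontinuous in the data. We do this by comparing minima over a lattice on which the activation of a variable has a definite cost.

Comparison of optimal values by Lindeberg's method is well established (Chatterjee 2006; Korada and Montanari 2011; Chernozhukov, Chetverikov and Kato 2013). The closest argument is that of Han and Shen (2023), who transferred properties of minimizers, including the sparsity of the Lasso, by restricting the minimization to exceptional sets. They exchanged the entries of a random design in the proportional regime, where the Gaussian model has an explicit solution. Here the design stays fixed, no such solution is available, and the errors must be small relative to the active set.

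Section 2 gives the setting. Section 3 constructs the coupling, and Section 4 evaluates the bias uniformly along the path. The main result on efficiency is Theorem 3 in Section 5. Section 6 treats random designs and gives the counterexample, and Section 7 is a discussion.

## 2. Setting and assumptions

Let $y_1,\dots,y_n$ be independent real responses with densities $\exp\{y\theta_i^*-a(\theta_i^*)\}$ in a nondegenerate natural exponential family. Functions such as $a'$ act on vectors componentwise. Put
$$\mu=a'(\theta^*),\qquad v=a''(\theta^*),\qquad V=\mathrm{diag}(v),\qquad \varepsilon=y-\mu .$$
Let $X$ be a fixed $n\times p$ matrix whose columns have norms of order one, that is, the usual design divided by $\sqrt n$. We do not assume that $\theta^*$ lies in its column space.

We write $q=\max(n,p)$ and $L=\log q$. The Euclidean norm is $\|\cdot\|$, and $A(\beta)$ is the support of $\beta$. A vector is $s$-sparse if it has at most $s$ nonzero components. Fix a compact interval $\mathcal I$ in the interior of the natural parameter space and a constant $\kappa\ge1$. The letters $c$ and $C$ denote positive constants that depend only on the family, $\mathcal I$ and $\kappa$. For integers $m,k$ and a number $\delta$, we assume the following.

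**(C1)** $\theta^*\in\mathcal I^n$.

**(C2)** $\kappa^{-1}\|u\|\le\|Xu\|\le\kappa\|u\|$ for every $m$-sparse $u$.

**(C3)** $\|(Xu)_I\|\le\delta\|Xu\|$ for every $m$-sparse $u$ and every set $I$ of at most $m$ observations.

**(C4)** $\delta\le c_*L^{-6}$ and $L^6/c_*\le k\le c_*m/L$, for a sufficiently small constant $c_*$.

Condition (C2) is the sparse Riesz condition of Zhang and Huang (2008), and (C3) bounds the joint leverage of $m$ observations. Sub-Gaussian designs satisfy both with $\delta=C\sqrt{mL/n}$; see Section 6.1. The conditions imply that $m<n$ and that $q$ exceeds a large constant.

Let $l(\theta)=\sum_i\{y_i\theta_i-a(\theta_i)\}$. The Lasso estimator $\hat\beta_\lambda=\hat\beta_\lambda(y)$ minimizes
$$Q_\lambda(\beta;y)=-l(X\beta)+\lambda\|\beta\|_1 .$$
The fit $\hat\theta_\lambda=X\hat\beta_\lambda$ is unique. If the minimizer is not, we take one with the smallest support and break ties lexicographically. The columns in $\hat A_\lambda=A(\hat\beta_\lambda)$ are then linearly independent. The candidate set, which is computed from the data, is
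$$\Lambda=\{\lambda>0:\ |\hat A_\lambda|\le k,\ \hat\theta_\lambda\in\mathcal I^n\}.$$

From now on we continue $a$ quadratically outside $\mathcal I$, giving $a''$ its value at the nearest point of $\mathcal I$. Then $c\le a''\le C$, the function $a''$ is Lipschitz, and $\hat\beta_\lambda(y)$ is defined for every $y\in\mathbb R^n$. By the optimality conditions, the original and modified problems have the same solutions whenever either fit lies in $\mathcal I^n$. Hence the modification changes neither $\Lambda$ nor the estimators indexed by it.

Let $z=X^{\mathrm T}\{y-a'(\hat\theta_\lambda)\}$. The optimality conditions are $\|z\|_\infty\le\lambda$ and $z_j=\lambda\,\mathrm{sgn}(\hat\beta_{\lambda,j})$ on $\hat A_\lambda$. They give, for every $\beta$,
$$Q_\lambda(\beta;y)-Q_\lambda(\hat\beta_\lambda;y)=B+\sum_j(\lambda|\beta_j|-z_j\beta_j),\tag{1}$$
where $c\|X\beta-\hat\theta_\lambda\|^2\le B\le C\|X\beta-\hat\theta_\lambda\|^2$ and every summand is nonnegative. Adding two instances of (1) gives
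$$c\|\hat\theta_\lambda(y)-\hat\theta_\lambda(y')\|^2\le(y-y')^{\mathrm T}\{\hat\theta_\lambda(y)-\hat\theta_\lambda(y')\},\tag{2}$$
so the fit is Lipschitz in $y$. In the same way it is continuous in $\lambda$. Strong convexity of $a$ also gives
$$Q_\lambda(\beta;y)\le Q_\lambda(0;y)\quad\Longrightarrow\quad\|X\beta\|\le C(\|y\|+\sqrt n).\tag{3}$$

If the columns in $A=A(\beta)$ are linearly independent, put $W=\mathrm{diag}\{a''(X\beta)\}$ and
$$D(\beta)=X_A(X_A^{\mathrm T}WX_A)^{-1}X_A^{\mathrm T},\qquad \tau(\beta)=\mathrm{tr}\{VD(\beta)\}.$$
The two criteria studied by Ninomiya and Kawano (2016) are, in their terminology,
$$\mathrm{AIC}_\lambda=-2l(\hat\theta_\lambda)+2\,\mathrm{tr}\{\mathrm{diag}(\tilde v)D(\hat\beta_\lambda)\},\qquad \mathrm{AICc}_\lambda=-2l(\hat\theta_\lambda)+2|\hat A_\lambda|.$$
Here $\tilde v$ is a pilot estimator of $v$, which may use the same data.

To define the Gaussian surrogate, let $g\sim\mathrm N(0,V)$, $\beta^g_\lambda=\hat\beta_\lambda(\mu+g)$ and $\theta_\lambda^g=X\beta_\lambda^g$. Let $z^g$ be the corresponding score. Put
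$$f=\theta_\lambda^g-\mathrm E\theta_\lambda^g,\qquad d(\lambda)=\mathrm E(g^{\mathrm T}f),\qquad N_\eta=\big|\{j:|z_j^g|\ge\lambda-\eta,\ |\beta^g_{\lambda,j}|\le\eta\}\big|.$$
Thus $N_\eta$ counts the variables that are close to entering or leaving the active set. By (3) and dominated convergence, $d$ is continuous and tends to zero as $\lambda\to\infty$.

Under (C1)–(C4), the following five facts hold. They are proved in the appendix.

**(R1)** The Jacobian of $y\mapsto\hat\theta_\lambda(y)$ is $D(\hat\beta_\lambda)$ almost everywhere, and $d(\lambda)=\mathrm E\tau(\beta_\lambda^g)$. Wherever $\tau$ is defined, $c|A(\beta)|\le\tau(\beta)\le C|A(\beta)|$ and
$$|\tau(\beta)-\tau(\beta')|\le C|A(\beta)\triangle A(\beta')|+C|A(\beta)|^{1/2}\|X(\beta-\beta')\|.$$

**(R2)** Let $\beta$ be $s$-sparse with $1\le s\le cm$, and put $w=X^{\mathrm T}\{y-a'(X\beta)\}$. Suppose that, for some $\omega>0$, we have $|w_j|\le\lambda-\omega$ off $A(\beta)$ and $|w_j-\lambda\,\mathrm{sgn}(\beta_j)|\le3\omega$ on $A(\beta)$. Then $\|\hat\theta_\lambda-X\beta\|^2\le C\omega^2s$ and $|\hat A_\lambda|\le Cs$.

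**(R3)** For $\xi=\varepsilon$ and for $\xi=g$, with probability at least $1-q^{-20}$ we have $\|\xi\|_\infty\le CL$, $\|\xi\|\le C\sqrt n$, and
$$|\xi^{\mathrm T}Xu|\le C\sqrt{sL}\,\|Xu\|\quad\text{for all $s\le m/L$ and all $s$-sparse $u$}.$$

**(R4)** Let $1\le K\le m/L$. Let $\mathcal U$ be a finite nonempty set of $m$-sparse vectors with $\log|\mathcal U|\le CKL$ and $\|Xu\|^2\le CKL$ on $\mathcal U$. For every function $\phi$ on $\mathcal U$ there is a number $\bar H$ such that, for both $\xi=\varepsilon$ and $\xi=g$,
$$\Big|\min_{u\in\mathcal U}\{\phi(u)-\xi^{\mathrm T}Xu\}-\bar H\Big|\le C(\delta^{1/3}KL+\sqrt K L^2)$$
with probability at least $1-q^{-20}$.

**(R5)** If $L\le K\le cm/L$, $d(\lambda)\le K$ and $q^{-1}\le\eta\le c/\sqrt L$, then
$$\mathrm E\|f\|^2\le CK,\qquad \mathrm{Var}(g^{\mathrm T}f)+\mathrm{Var}\{\tau(\beta_\lambda^g)\}\le CKL,\qquad \mathrm EN_\eta\le C\eta\sqrt L\,K.$$

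## 3. Limiting distribution

We call $K$ a *level* if it is a power of two between $K_0$ and $K_1$. Here $K_0$ is the first power of two above a large multiple of $L^6$, and $K_1$ is the last one below a small multiple of $m/L$. For a level $K$, put
$$\rho=L^{1/2}\delta^{1/12}+L^{3/4}K^{-1/8},\qquad \Gamma=\frac{\rho^4K}{L},\qquad \zeta=\frac{\rho^2}{\sqrt L},\qquad \eta=\frac{\rho}{\sqrt L}.$$
By the choice of $K_0$ and $c_*$, we can make $\rho$ and $k/K_1$ smaller than any given constant, and have $k\ge K_0$. The error in (R4) is at most $C\Gamma$, and
$$\zeta^2K=\Gamma,\qquad \frac{\Gamma}{\eta\zeta}=\rho K,\qquad \frac{\Gamma}{\eta^2}=\sqrt{KL\Gamma}=\rho^2K.\tag{4}$$

Using (R1), fix $c_0\in(0,1]$ such that $\tau(\beta)\le2c_0K$ implies $|A(\beta)|<K$. We call $(\lambda,K)$ *admissible* if $K$ is a level and $d(\lambda)\le c_0K$. Throughout this section we fix an admissible pair.

We first reduce the minimization to a finite set. Call a value of $g$ *regular* if it satisfies the inequalities in (R3) and $\beta_\lambda^g$ is $K$-sparse. By (R5) and Chebyshev's inequality, regularity fails with probability at most $CL/K$. Choose one regular value $g^\circ$ for which $\|f\|\le C\sqrt K$, and put $\beta^\circ=\hat\beta_\lambda(\mu+g^\circ)$ and $\theta^\circ=X\beta^\circ$. These vectors are deterministic. Define
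$$\Phi(\beta)=Q_\lambda(\beta;\mu),\qquad H(\beta;\xi)=\Phi(\beta)-\xi^{\mathrm T}X(\beta-\beta^\circ).$$
The function $H(\cdot;\xi)$ differs from $Q_\lambda(\cdot;\mu+\xi)$ by a term free of $\beta$.

Suppose that $\xi$ satisfies (R3), that $\beta$ is $K$-sparse, and that $H(\beta;\xi)\le H(\beta^\circ;\xi)+1$. Applying (1) at $\mu+g^\circ$, we get
$$c\|X(\beta-\beta^\circ)\|^2\le(\xi-g^\circ)^{\mathrm T}X(\beta-\beta^\circ)+1,$$
and so $\|X(\beta-\beta^\circ)\|^2\le CKL$.

Let $[\beta]$ be obtained by rounding each nonzero component of $\beta$ away from zero to $\zeta\mathbb Z$. This preserves the support and the signs, and $\|[\beta]-\beta\|^2\le\Gamma$ for $K$-sparse $\beta$. Put
$$\mathcal T=\{\beta\in\zeta\mathbb Z^p:\ |A(\beta)|\le K,\ \|X(\beta-\beta^\circ)\|^2\le CKL\},$$
with $C$ so large that $\mathcal T$ contains $[\beta]$ for every $\beta$ in the preceding paragraph. By (C2) and $\zeta\ge q^{-1}$, we have $\log|\mathcal T|\le CKL$. Thus (R4) applies to the minimum of $H$ over any deterministic nonempty subset of $\mathcal T$. Let $\bar H$ be the number that it gives for $\mathcal T$ itself.

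For regular $g$, the sum in (1) vanishes at $[\beta_\lambda^g]$, so
$$H(\beta_\lambda^g;g)\le\min_{\mathcal T}H(\cdot;g)\le H(\beta_\lambda^g;g)+C\Gamma.\tag{5}$$

For the actual responses, we do not yet know that the Lasso is sparse. For $\nu>0$ with $|\nu-\lambda|\le q^{-3}$, let $\tilde\beta_\nu$ minimize $Q_\nu(\cdot;y)$ over the $K$-sparse vectors. It solves the Lasso problem restricted to its own support, so (1) shows that rounding it increases $Q_\nu$ by at most $C\Gamma$.

Suppose that $\varepsilon$ satisfies (R3). By (3) and (C2), the vectors $\tilde\beta_\nu$, $\beta^\circ$ and all points of $\mathcal T$ have $\ell_1$ norms at most $Cq$. Hence $|Q_\nu-Q_\lambda|\le1/2$ at these points. It follows that
$$[\tilde\beta_\nu]\in\mathcal T,\qquad H([\tilde\beta_\nu];\varepsilon)\le\min_{\mathcal T}H(\cdot;\varepsilon)+C\Gamma.\tag{6}$$

Next we show that near-minimizers of the Gaussian problem have nearly the same support. Let $\alpha\in[\rho,1]$. By (R5) and Markov's inequality, $N_\eta\le C\rho K/\alpha$ with probability at least $1-\alpha/4$. Suppose that this holds and that $g$ is regular. Let $\beta\in\mathcal T$ satisfy
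$$H(\beta;g)\le H(\beta_\lambda^g;g)+C_1\Gamma,$$
where $C_1$ will be chosen below. Then (1) and (C2) give $\|\beta-\beta_\lambda^g\|^2\le CC_1\Gamma$.

Consider an index $j\in A(\beta)\triangle A(\beta^g_\lambda)$ that is not counted by $N_\eta$. If $j\in A(\beta)$, then $|z_j^g|<\lambda-\eta$ and $|\beta_j|\ge\zeta$, so $j$ contributes at least $\eta\zeta$ to the sum in (1). Otherwise $|\beta^g_{\lambda,j}|>\eta$, and $j$ contributes at least $\eta^2$ to $\|\beta-\beta_\lambda^g\|^2$. In addition,
$$|\Phi(\beta)-\Phi(\beta_\lambda^g)|\le C_1\Gamma+|g^{\mathrm T}X(\beta-\beta_\lambda^g)|.$$
By (4) and (R3), the vectors $\beta$ and $\beta'=\beta_\lambda^g$ therefore satisfy
$$\|\beta-\beta'\|^2\le C_2\Gamma,\qquad |A(\beta)\triangle A(\beta')|\le\frac{C_2\rho K}{\alpha},\qquad |\Phi(\beta)-\Phi(\beta')|\le C_2\rho^2K,\tag{7}$$
where $C_2$ depends on $C_1$. We call two vectors *close* if (7) holds.

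We can now pass from $g$ to $\varepsilon$. Let $\mathcal B$ be any Borel set with $\mathrm P(\beta_\lambda^g\in\mathcal B)\ge\alpha$. Let $\mathcal T'$ be the deterministic set of points of $\mathcal T$ that are close to no point of $\mathcal B$, and suppose that it is nonempty.

Since $CL/K+\alpha/4+2q^{-20}<\alpha$, there is a regular value of $g$ for which $\beta_\lambda^g\in\mathcal B$, the bound on $N_\eta$ holds, and (R4) holds for both $\mathcal T$ and $\mathcal T'$. At this value, (5) and (7) give
$$\min_{\mathcal T'}H(\cdot;g)-\min_{\mathcal T}H(\cdot;g)\ge(C_1-C)\Gamma .$$
So the two numbers supplied by (R4) differ by at least $(C_1-C)\Gamma$, with a larger $C$. Applying (R4) to $\varepsilon$, we obtain the same separation for $H(\cdot;\varepsilon)$ with probability at least $1-2q^{-20}$. None of these constants $C$ depends on $C_1$. We choose $C_1$ large and use (6). With probability at least $1-3q^{-20}$,
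$$[\tilde\beta_\nu]\text{ is close to a point of }\mathcal B\text{ for all }\nu>0\text{ with }|\nu-\lambda|\le q^{-3}.\tag{8}$$
If $\mathcal T'$ is empty, (8) follows from (6) alone.

We first apply (8) with $\alpha=1/2$ and
$$\mathcal B=\{\beta:\ |A(\beta)|\le K,\ |\tau(\beta)-d(\lambda)|\le C\Gamma,\ |\Phi(\beta)-\bar H-d(\lambda)|\le C\Gamma\}.$$
To see that $\mathrm P(\beta^g_\lambda\in\mathcal B)\ge1/2$, write
$$\Phi(\beta_\lambda^g)=H(\beta_\lambda^g;g)+g^{\mathrm T}f+g^{\mathrm T}(\mathrm E\theta_\lambda^g-\theta^\circ).$$
The first term is controlled by (5) and (R4). The last is centered and has variance at most $CK$. Both $g^{\mathrm T}f$ and $\tau(\beta_\lambda^g)$ have mean $d(\lambda)$ and variance at most $CKL\le C\Gamma^2$, so Chebyshev's inequality applies.

Now (8) and (R1) give $|\tau(\tilde\beta_\nu)-d(\lambda)|\le C\rho K$. Since $\rho$ is small, $\tau(\tilde\beta_\nu)\le2c_0K$, and hence $|A(\tilde\beta_\nu)|<K$. Any one coordinate of $\tilde\beta_\nu$ can then be changed without violating the sparsity constraint. Thus $\tilde\beta_\nu$ satisfies all the optimality conditions of the unrestricted Lasso, and it equals $\hat\beta_\nu$ by (C2).

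Moreover, (6), (8) and (R4) give
$$\varepsilon^{\mathrm T}X([\hat\beta_\nu]-\beta^\circ)=\Phi([\hat\beta_\nu])-H([\hat\beta_\nu];\varepsilon)=d(\lambda)+\mathrm O(\rho^2K).$$
By (R3) and (4), removing the rounding changes the left-hand side by $\mathrm O(\rho^2K)$. We have proved the following.

**Lemma.** *Assume (C1)–(C4), and let $(\lambda,K)$ be admissible. With probability at least $1-q^{-19}$, every $\nu>0$ with $|\nu-\lambda|\le q^{-3}$ satisfies $|\hat A_\nu|<K$, $\|\hat\theta_\nu-\theta^\circ\|^2\le CKL$, and*
$$|\tau(\hat\beta_\nu)-d(\lambda)|+|\varepsilon^{\mathrm T}(\hat\theta_\nu-\theta^\circ)-d(\lambda)|\le C\rho K\le c_0K/4.\tag{9}$$

Because $\mathcal B$ in (8) is arbitrary, we also obtain the distribution of the estimator. We use the theorem of Strassen (1965): two random elements $U,U'$ of a Polish space can be coupled so that a given closed relation holds with probability at least $1-\alpha$, provided that
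$$\mathrm P(U'\in\mathcal B)\le\mathrm P(U\text{ is related to a point of }\mathcal B)+\alpha$$
for every closed $\mathcal B$. Take $U=(\hat\beta_\lambda,\hat A_\lambda)$ and $U'=(\beta^g_\lambda,A(\beta_\lambda^g))$. Take the relation given by the first two inequalities in (7), with a larger constant to absorb the rounding. The requirement is trivial if $\mathrm P(U'\in\mathcal B)<\alpha$. Otherwise it follows from (8) and the Lemma.

**Theorem 1.** *Assume (C1)–(C4), with $a$ continued as in Section 2. If $(\lambda,K)$ is admissible and $\alpha\in[\rho,1]$, then $\hat\beta_\lambda$ and $\beta_\lambda^g$ can be coupled so that, with probability at least $1-\alpha$,*
$$\|\hat\beta_\lambda-\beta_\lambda^g\|^2\le C\rho^4K/L,\qquad |\hat A_\lambda\triangle A(\beta_\lambda^g)|\le C\rho K/\alpha .$$

If $\delta L^6\to0$ and $L^6\ll d(\lambda)\le c_0K_1$, we may take $K\asymp d(\lambda)$ and $\alpha=\sqrt\rho$. The two active sets then differ in a vanishing fraction of their members.

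## 4. Bias evaluation

For $\hat\theta_\lambda\in\mathcal I^n$, the Kullback-Leibler loss is
$$R_\lambda=\sum_{i=1}^n\{a(\hat\theta_{\lambda,i})-a(\theta_i^*)-\mu_i(\hat\theta_{\lambda,i}-\theta_i^*)\}.$$
It lies between two constant multiples of $\|\hat\theta_\lambda-\theta^*\|^2$, and
$$-l(\hat\theta_\lambda)+l(\theta^*)=R_\lambda-\varepsilon^{\mathrm T}(\hat\theta_\lambda-\theta^*).\tag{10}$$
The expectation of the last inner product is the bias that the AIC is meant to correct. To justify minimizing the criterion, we evaluate the inner product itself for all candidates at once.

For each level $K$, let $\lambda_K$ be the largest solution of $d(\lambda)=c_0K$, if there is one. Form a grid from these points and the points $jq^{-3}$, $1\le j\le q^4$. For any deterministic $t$, Bernstein's inequality gives
$$|\varepsilon^{\mathrm T}t|\le CL\|t\|\tag{11}$$
with probability at least $1-q^{-20}$.

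Let $\mathcal E$ be the event that $\varepsilon$ satisfies (R3) and that, for every admissible pair with $\lambda$ in the grid, both the Lemma and (11) with $t=\theta^\circ-\theta^*$ hold. A union bound gives $\mathrm P(\mathcal E)\ge1-q^{-12}$. We work on $\mathcal E$.

Suppose that $|\hat A_\nu|\le k$. We may assume $\nu\le q$, since $\hat\beta_\nu=0$ for all $\nu\ge q$. Choose a grid point $\lambda\in[\nu,\nu+q^{-3}]$.

The pair $(\lambda,K_1)$ is admissible. Indeed, if it were not, then $\lambda_{K_1}$ would exist and exceed $\nu$. Applying (R2) with $\beta=\hat\beta_\nu$ and $\omega=\lambda_{K_1}-\nu$ would give $|\hat A_{\lambda_{K_1}}|\le Ck$. On the other hand, (9) and (R1) would give $|\hat A_{\lambda_{K_1}}|\ge cK_1$. These bounds are incompatible because $k/K_1$ is small.

Let $K$ be the smallest level for which $(\lambda,K)$ is admissible. If $K>K_0$, then $d(\lambda)>c_0K/2$, and (9) gives $\tau(\hat\beta_\nu)\ge c_0K/4$. In either case, $K\le C(|\hat A_\nu|+L^6)$. Furthermore,
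$$|\varepsilon^{\mathrm T}(\theta^\circ-\theta^*)|\le CL\big(\|\hat\theta_\nu-\theta^*\|+\sqrt{KL}\big)\le CL\|\hat\theta_\nu-\theta^*\|+C\rho K.$$
Combining this with (9) and the definition of $\rho$ proves the next result.

**Theorem 2.** *Under (C1)–(C4), with probability at least $1-q^{-12}$, every $\lambda\in\Lambda$ satisfies*
$$\big|\varepsilon^{\mathrm T}(\hat\theta_\lambda-\theta^*)-\tau(\hat\beta_\lambda)\big|\le C\Big(L^{1/2}\delta^{1/12}|\hat A_\lambda|+L^{3/4}|\hat A_\lambda|^{7/8}+L^6+L\sqrt{R_\lambda}\Big).\tag{12}$$

It remains to compare $\tau$ with the two computable penalties. Let $\lambda\in\Lambda$, let $D=D(\hat\beta_\lambda)$, and let $\Pi$ be the orthogonal projection onto the span of the active columns. We have $0\preceq D\preceq C\Pi$, and (C3) gives $\Pi_{ii}\le\delta^2$. Hence $\sum_iD_{ii}^2\le C\delta^2|\hat A_\lambda|$. By the Cauchy-Schwarz inequality, every vector $\tilde v$ satisfies
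$$\big|\mathrm{tr}\{\mathrm{diag}(\tilde v)D\}-\tau(\hat\beta_\lambda)\big|\le C\delta|\hat A_\lambda|^{1/2}\|\tilde v-v\|.\tag{13}$$
For $\tilde v=a''(\hat\theta_\lambda)$, the trace on the left equals $|\hat A_\lambda|$. Therefore
$$\big||\hat A_\lambda|-\tau(\hat\beta_\lambda)\big|\le C\delta\big(|\hat A_\lambda|R_\lambda\big)^{1/2}.\tag{14}$$

## 5. Selection of the regularization parameter

To compare the error in (12) with the loss, we need a bound on $|\hat A_\lambda|$ in terms of $R_\lambda$. For $0\le s\le k$, let $\theta^{(s)}$ be a point nearest to $\theta^*$ among the vectors $Xu$ with $u$ $s$-sparse. We add to $\mathcal E$ the requirement that (11) hold for each $t=\theta^{(s)}-\theta^*$. The resulting event has probability at least $1-q^{-10}$.

Let $\lambda\in\Lambda$ and $s=|\hat A_\lambda|$, so that $\|\theta^{(s)}-\theta^*\|\le\|\hat\theta_\lambda-\theta^*\|$. Applying (R3) to $\hat\theta_\lambda-\theta^{(s)}$, we obtain
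$$|\varepsilon^{\mathrm T}(\hat\theta_\lambda-\theta^*)|\le C(\sqrt{sL}+L)\sqrt{R_\lambda}.$$
Insert this in (12), and use $\tau(\hat\beta_\lambda)\ge cs$, (C4) and Young's inequality. The result is
$$|\hat A_\lambda|\le C(LR_\lambda+L^6).\tag{15}$$
Consequently, the right-hand sides of (12) and (14) are at most
$$C\big(L^{3/2}\delta^{1/12}R_\lambda+L^{13/8}R_\lambda^{7/8}+L\sqrt{R_\lambda}+L^6\big).\tag{16}$$
The right-hand side of (13) is at most (16) plus $C\delta\|\tilde v-v\|^2$.

We also examine the fits that are excluded by the cap. Suppose that $\hat\theta_\nu\in\mathcal I^n$ and $|\hat A_\nu|>k$. Let $K$ be the largest level not exceeding $k$, and take a grid point $\lambda\in[\nu,\nu+q^{-3}]$. By the Lemma, $(\lambda,K)$ is not admissible, so $\lambda_K$ exists and exceeds $\nu$. From (3), (9) and (11),
$$\varepsilon^{\mathrm T}(\hat\theta_{\lambda_K}-\theta^*)\ge ck-CL\sqrt n .$$
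The $\ell_1$ norm of the Lasso is nonincreasing in its regularization parameter. Hence the optimality conditions at $\nu$ imply $\{y-a'(\hat\theta_\nu)\}^{\mathrm T}(\hat\theta_{\lambda_K}-\hat\theta_\nu)\le0$, and so
$$\varepsilon^{\mathrm T}(\hat\theta_{\lambda_K}-\theta^*)\le\{a'(\hat\theta_\nu)-\mu\}^{\mathrm T}(\hat\theta_{\lambda_K}-\hat\theta_\nu)+\varepsilon^{\mathrm T}(\hat\theta_\nu-\theta^*)\le C\sqrt{nR_\nu}.$$
The last two displays give $R_\nu\ge ck^2/n-CL^2$.

Applying Young's inequality to (16) and using (10), we arrive at the main result. Its second assertion follows from the first because $(1+\gamma)/(1-\gamma)\le1+4\gamma$.

**Theorem 3.** *Assume (C1)–(C4), and let $CL^{3/2}\delta^{1/12}\le\gamma\le1/2$. With probability at least $1-q^{-10}$, the following hold.*

*(i) For every $\lambda\in\Lambda$,*
$$\Big|\tfrac12\mathrm{AICc}_\lambda+l(\theta^*)-R_\lambda\Big|\le\gamma R_\lambda+C\gamma^{-7}L^{13}.$$

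*(ii) If $\hat\lambda\in\Lambda$ minimizes $\mathrm{AICc}_\lambda$ over $\Lambda$, or comes within one of the infimum, then*
$$R_{\hat\lambda}\le(1+4\gamma)\inf_{\lambda\in\Lambda}R_\lambda+C\gamma^{-7}L^{13}.$$

*(iii) Every $\lambda\notin\Lambda$ with $\hat\theta_\lambda\in\mathcal I^n$ has $R_\lambda\ge ck^2/n-CL^2$.*

*Assertions (i) and (ii) also hold for $\mathrm{AIC}_\lambda$, with $C\delta\|\tilde v-v\|^2$ added to their right-hand sides.*

Consider a sequence of problems satisfying (C1)–(C4) in which $\Lambda$ is nonempty with probability tending to one. If $\delta L^{18}\to0$ and $\inf_\Lambda R_\lambda/L^{13}\to\infty$ in probability, then the AICc is asymptotically efficient:
$$R_{\hat\lambda}\Big/\inf_{\lambda\in\Lambda}R_\lambda\xrightarrow{\ \mathrm p\ }1 .$$
So is the AIC, provided that $\delta\|\tilde v-v\|^2=\mathrm o_{\mathrm P}(\inf_\Lambda R_\lambda)$. This requirement is met, for example, by the variances of the fit selected by the AICc.

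## 6. Examples

### 6.1. Sub-Gaussian designs

Let $x_i^{\mathrm T}$ be the rows of $X$. Suppose that the vectors $\sqrt n\,x_i$ are independent, identically distributed and centered. Suppose also that their sub-Gaussian norms are bounded, and that their covariance eigenvalues are bounded away from zero and infinity. Constants in this subsection may depend on these bounds.

The standard singular value bounds for matrices with independent sub-Gaussian rows (Vershynin 2012, Theorem 5.39) and a union bound over submatrices give (C2) and (C3) with $\delta=C\sqrt{mL/n}$. This holds with probability tending to one when $mL=\mathrm o(n)$. We take
$$m=\lfloor n/L^{38}\rfloor,\qquad k=\lfloor c_*m/L\rfloor .$$
If $L^{45}=\mathrm o(n)$, then (C4) holds and $\delta L^{18}\to0$. Under (C1), Theorem 3 applies conditionally on $X$.

We now check that $\Lambda$ contains good fits in the usual sparse model. Let $\theta^*=X\beta^*$, where $\beta^*$ is $s$-sparse, $s\ge1$ and $sL^{80}=\mathrm o(n)$. Suppose that $x_i^{\mathrm T}\beta^*$ lies almost surely in a fixed compact subset of the interior of $\mathcal I$. Put $\lambda_0=C\sqrt L$ with $C$ large. By (R3), we can apply (R2) with $\beta=\beta^*$ and $\omega=\lambda_0/2$. It gives
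$$|\hat A_{\lambda_0}|\le Cs\le k,\qquad \|\hat\theta_{\lambda_0}-\theta^*\|^2\le CsL.$$

Let $\beta^{(-i)}$ be the estimator at $\lambda_0$ computed without observation $i$. By (C3), deleting this observation preserves (C2) up to a constant and changes the score at $\beta^*$ by at most $C\delta L$ in each component. So $\beta^{(-i)}$ is also $Cs$-sparse, and $\|\beta^{(-i)}-\beta^*\|^2\le CsL$. Since $\beta^{(-i)}$ is independent of $x_i$,
$$\max_i|x_i^{\mathrm T}(\beta^{(-i)}-\beta^*)|\le C\sqrt{sL^2/n}$$
with probability tending to one.

The vector $\beta^{(-i)}$ solves the full problem when $y_i$ is replaced by $a'(x_i^{\mathrm T}\beta^{(-i)})$. For $t=\hat\theta_{\lambda_0}-X\beta^{(-i)}$, inequality (2) therefore gives $\|t\|^2\le CL|t_i|$. Since $|t_i|\le\delta\|t\|$, we get $|t_i|\le CL\delta^2$. Thus $\|\hat\theta_{\lambda_0}-\theta^*\|_\infty\to0$ in probability, and $\lambda_0\in\Lambda$ with probability tending to one.

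Finally, $k^2/n\gg sL^2$. By Theorem 3(iii), the cap therefore does not affect the infimum of the loss.

**Corollary.** *In the sparse model of this subsection, let $\hat\lambda$ be selected from $\Lambda$ by the AICc. For each fixed $\gamma\in(0,1/2]$, with probability tending to one,*
$$R_{\hat\lambda}\le(1+4\gamma)\inf\{R_\lambda:\lambda>0,\ \hat\theta_\lambda\in\mathcal I^n\}+C\gamma^{-7}L^{13},$$
*and the infimum is at most $CsL$.*

### 6.2. Failure without the eigenvalue condition

For Gaussian responses, Stein's identity holds for every design. For binary responses, a design can be adapted to the lattice on which the sufficient statistics lie.

Consider logistic regression with $\theta^*=0$ and $\mathcal I=[-1,1]$. Divide the observations into $M$ blocks, each consisting of three groups of size $N=M^3$, so that $n=3M^4$. For block $b$, let $E_b:\mathbb R^3\to\mathbb R^n$ be the isometry that assigns the value $u_r/\sqrt N$ to the $r$-th group and zero outside the block. Put $Z_b=E_b^{\mathrm T}\varepsilon$. For the fit $E_bu$, the contribution of this block to $l(0)-l(\theta)$ is $\psi(u)-Z_b^{\mathrm T}u$, where
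$$\psi(u)=N\sum_{r=1}^3\log\cosh\frac{u_r}{2\sqrt N}\le\frac{\|u\|^2}{8}.$$

For each of the $(N+1)^3$ possible values $Z$ of $Z_b$, let $u(Z)$ minimize $\psi(u)-Z^{\mathrm T}u+\|u\|/20$. Let the columns of $X$ be the unit vectors $E_bu(Z)/\|u(Z)\|$, for all $b$ and all possible $Z$ with $u(Z)\ne0$. This design is deterministic, and $p=\mathrm O(n^{5/2})$.

Every vector in the column space is constant on groups. Hence (C3) holds with $m=M^2$ and $\delta=M^{-1/2}$. With $k=M$, condition (C4) holds for large $M$.

At $\lambda_0=1/20$, the triangle inequality shows that the Lasso has the fit $E_bu(Z_b)$ in block $b$, and that one column per block suffices. Thus $|\hat A_{\lambda_0}|\le M$. The fitted probabilities are within $\max_b(\|Z_b\|+1/20)/\sqrt N=\mathrm o_{\mathrm P}(1)$ of $1/2$. So $\lambda_0\in\Lambda$ with probability tending to one. Also, the trace in the AIC is at most $\{1+\mathrm o_{\mathrm P}(1)\}M$ for every pilot $\tilde v\in[0,1/4]^n$.

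Comparing $u(Z_b)$ with $4Z_b$, we get
$$l(0)-l(\hat\theta_{\lambda_0})\le\sum_{b=1}^M\big(-2\|Z_b\|^2+\|Z_b\|/5\big).$$
We have $\mathrm E\|Z_b\|^2=3/4$, and the fourth moments are bounded. So the right-hand side is below $-1.3M$ with probability tending to one.

By (10), a value $\hat\lambda$ selected by either criterion then satisfies $\varepsilon^{\mathrm T}\hat\theta_{\hat\lambda}\ge M/4$. Since $\sum_b\|Z_b\|^2\le M$ with probability tending to one, the Cauchy-Schwarz inequality gives $\|\hat\theta_{\hat\lambda}\|^2\ge M/16$. On the other hand, every sufficiently large $\lambda$ has zero loss.

**Theorem 4.** *There is a sequence of logistic regression problems with unit columns and $p=\mathrm O(n^{5/2})$, satisfying (C1), (C3) and (C4) with $\delta=\mathrm O(n^{-1/8})$, for which $\inf_\Lambda R_\lambda=0$ but $R_{\hat\lambda}\ge cn^{1/4}$ with probability tending to one. This holds for the AICc, and for the AIC with any pilot in $[0,1/4]^n$.*

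## 7. Discussion

Under (C1)–(C4), the results explain why selection and shrinkage offset each other. Shrinkage makes the fit continuous when a variable enters or leaves. In the Gaussian surrogate, integration by parts therefore produces no boundary term, and only the trace over the active set remains. Theorem 2 carries this cancellation over to the actual responses, and (14) bounds the difference between the trace and the number of active variables. The dimension $p$ enters the error bounds only through its logarithm. Theorem 4 shows that, for discrete responses, the cancellation also depends on the design.

The powers of $L$ are large and have not been optimized. The bounds are therefore asymptotic in content, and they give no numerical guarantee at sample sizes such as $n=100$. They also do not decide efficiency when the best loss is of order $L^{13}$ or smaller. We have treated scalar responses, natural links and fully penalized coefficients. Unpenalized parameters, fits with unbounded natural parameters, and active sets proportional to $n$ are not covered.

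## Appendix

By (C1), $c\le v_i\le C$ and $\mathrm E\exp(c|\xi_i|)\le C$ for $\xi=\varepsilon$ and $\xi=g$. We use two further facts repeatedly.

First, let $t=Xu$ with $u$ $m$-sparse. Let $t''$ retain the $m$ components of $t$ that are largest in absolute value, and put $t'=t-t''$. By (C3),
$$\|t''\|\le\delta\|t\|,\qquad\|t'\|\le\|t\|,\qquad\|t'\|_\infty\le\delta\|t\|/\sqrt m.\tag{17}$$

Second, the event $\|\xi\|_\infty\le CL$ has probability at least $1-q^{-30}$, and the components of $\xi$ remain independent conditionally on it. Let $F$ be convex or concave, and $r$-Lipschitz. The convex concentration inequality of Talagrand (1995) gives, for $x\ge1$,
$$\mathrm P\big\{|F(\xi)-\mathrm EF(\xi)|>CrL\sqrt x\ \big|\ \|\xi\|_\infty\le CL\big\}\le4e^{-x}.\tag{18}$$
The unconditional mean may be used here because, by the Cauchy-Schwarz inequality, it differs from the conditional mean by at most $Cr$.

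### Proof of (R1)

The Jacobian formula is known (see Vaiter et al. 2017), and we include a short proof. Fix a set $S$ of linearly independent columns and a sign vector $\sigma$. The equation $X_S^{\mathrm T}\{y-a'(X_Sb)\}=\lambda\sigma$ defines a continuously differentiable map $y\mapsto X_Sb$ with Jacobian $X_S(X_S^{\mathrm T}WX_S)^{-1}X_S^{\mathrm T}$. This map agrees with $\hat\theta_\lambda$ on the set where $\hat\beta_\lambda$ has support $S$ and signs $\sigma$. Lipschitz maps that agree on a set have the same derivative almost everywhere on it. This proves the formula, and Stein's identity gives $d(\lambda)=\mathrm E\tau(\beta_\lambda^g)$.

Write $D=W^{-1/2}PW^{-1/2}$, where $P$ is the orthogonal projection onto the column space of $W^{1/2}X_A$. Then $VD$ has exactly $|A|$ nonzero eigenvalues, all in $[c,C]$. This gives the bounds on $\tau$.

For fixed $W$, adding or deleting a column changes $P$ by a projection of rank one, and so changes $\tau$ by at most $C$. For fixed $A$ and two weight matrices, $D-D'=D(W'-W)D'$. Hence
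$$|\mathrm{tr}\{V(D-D')\}|\le C|A|^{1/2}\|W-W'\|_{\mathrm F}.$$
Since $a''$ is Lipschitz, the last assertion follows by first changing the weights and then changing the support through $A(\beta)\cap A(\beta')$.

### Proof of (R2)

The argument is the usual one (Zhang and Huang 2008; Bickel, Ritov and Tsybakov 2009). Put $S=A(\beta)$ and $h=\hat\beta_\lambda-\beta$. The optimality conditions give
$$c\|Xh\|^2\le(w-z)^{\mathrm T}h\le3\omega\|h_S\|_1-\omega\|h_{S^c}\|_1 .$$
In particular, $\|h_{S^c}\|_1\le3\sqrt s\,\|h_S\|$. Split $S^c$ into blocks of size $m'=\lfloor m/2\rfloor$, in decreasing order of $|h_j|$. By (C2),
$$\|Xh\|\ge\kappa^{-1}\|h_S\|-\kappa\|h_{S^c}\|_1/\sqrt{m'}\ge c\|h_S\|.$$
Thus $\|Xh\|^2\le C\omega^2s$. Every $J\subset\hat A_\lambda\setminus S$ with $|J|\le m$ satisfies
$$\omega^2|J|\le\|(z-w)_J\|^2\le C\|Xh\|^2\le C\omega^2s.$$
Since $Cs<m$, it follows that $|\hat A_\lambda\setminus S|\le Cs$.

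### Proof of (R3)

The bound on $\|\xi\|$ follows from (18), since $L^3\le n$. For each support of size at most $s$, take a $1/2$-net of the unit sphere in the span of its columns. There are at most $e^{CsL}$ net points in total. Decompose each net point as in (17), and let $x$ be a large multiple of $sL$.

Bernstein's inequality gives $|\xi^{\mathrm T}t'|\le C(\sqrt x+\delta x/\sqrt m)\le C\sqrt{sL}$, except with probability $2e^{-x}$. Inequality (18) gives $|\xi^{\mathrm T}t''|\le C\delta L\sqrt x\le C\sqrt{sL}$, except with conditional probability $4e^{-x}$. A union bound over the nets and over $s$ completes the proof.

### Proof of (R4)

Let $F(\xi)=\max_u\{\xi^{\mathrm T}Xu-\phi(u)\}$. This function is convex and $C\sqrt{KL}$-Lipschitz. By (18), it is within $C\sqrt KL^2$ of its mean with the required probability. It remains to compare the two means.

Decompose each $t=Xu$ as in (17). Symmetrization and the maximal inequality for Rademacher sums give
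$$\mathrm E\max_u|\xi^{\mathrm T}t''|\le C\,\mathrm E\|\xi\|_\infty\,\delta\sqrt{KL}\sqrt{\log(2|\mathcal U|)}\le C\delta KL^2\le C\delta^{1/3}KL .$$
We may therefore replace $t$ by $t'$, for which $\|t'\|_\infty\le C\delta$. Put $b=\delta^{-1/3}$ and
$$F_b(\xi)=b^{-1}\log\sum_u\exp[b\{\xi^{\mathrm T}t'-\phi(u)\}].$$
This differs from the corresponding maximum by at most $C\delta^{1/3}KL$.

Let $\langle\cdot\rangle_\xi$ denote the average over $u$ with weights proportional to the summands. Then $|\partial_i^3F_b(\xi)|\le8b^2\langle|t_i'|^3\rangle_\xi$. Changing $\xi_i$ by $r$ changes each normalized weight by a factor between $e^{-Cb\delta|r|}$ and $e^{Cb\delta|r|}$.

For $0<x<1$, let $Z=\sqrt x\,\varepsilon+\sqrt{1-x}\,g$ with $g$ independent of $\varepsilon$, and let $\dot Z=\mathrm dZ/\mathrm dx$. Then $\mathrm E\dot Z_i=\mathrm E(\dot Z_iZ_i)=0$. Let $Z^{(i)}$ be $Z$ with its $i$-th component set to zero; it is independent of $(Z_i,\dot Z_i)$. Expanding $\partial_iF_b$ around $Z^{(i)}$, we get
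$$|\mathrm E\{\dot Z_i\partial_iF_b(Z)\}|\le Cb^2\,\mathrm E\big(|\dot Z_i|Z_i^2e^{Cb\delta|Z_i|}\big)\,\mathrm E\langle|t_i'|^3\rangle_{Z^{(i)}} .$$
Since $b\delta$ is small, the first expectation on the right is at most $C\{x^{-1/2}+(1-x)^{-1/2}\}$. By independence and the lower bound on the weights, the second is at most $C\,\mathrm E\langle|t_i'|^3\rangle_Z$.

Now $\sum_i|t_i'|^3\le C\delta KL$ for every $u$. Summing over $i$ and integrating over $x$, we obtain
$$|\mathrm EF_b(\varepsilon)-\mathrm EF_b(g)|\le Cb^2\delta KL=C\delta^{1/3}KL .$$
Thus (R4) holds with $\bar H=-\mathrm EF(g)$.

### Proof of (R5)

Write $A=A(\beta_\lambda^g)$, $D=D(\beta_\lambda^g)$ and $\bar\theta=\mathrm E\theta_\lambda^g$. By (R1), $\mathrm E|A|\le CK$. The Gaussian Poincaré inequality gives $\mathrm E\|f\|^2\le C\,\mathrm E\|D\|_{\mathrm F}^2\le CK$.

Let $\Pi_S$ be the orthogonal projection onto the span of $\bar\theta$ and the columns in $S$. By a union bound, with probability at least $1-q^{-30}$,
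$$\|\Pi_Sg\|^2\le C(|S|+1)L\quad\text{for all }S.\tag{19}$$
Since $\|Dg\|\le C\|\Pi_Ag\|$, the Poincaré inequality gives
$$\mathrm{Var}(g^{\mathrm T}f)\le C\,\mathrm E\|f+Dg\|^2\le CKL.$$
The second-order Stein formula for Lipschitz maps (Bellec and Zhang 2021, Theorem 2.1) states that
$$\mathrm E\{g^{\mathrm T}f-\mathrm{tr}(VD)\}^2=\mathrm E(f^{\mathrm T}Vf)+\mathrm E\,\mathrm{tr}\{(VD)^2\}.$$
The right-hand side is at most $CK$, which proves the variance bound for $\tau$.

To bound $N_\eta$, we first need sparsity with high probability. By (2), the Lipschitz map $g\mapsto g+Vf(g)$ is injective. The area formula, as used for monotone shifts of Gaussian measures (Üstünel and Zakai 2000), gives
$$\mathrm E\big[\det(I+VD)\exp(-g^{\mathrm T}f-f^{\mathrm T}Vf/2)\big]\le1 .$$
The determinant is at least $e^{c|A|}$. By Markov's inequality, $c|A|\le g^{\mathrm T}f+C\|f\|^2+CL$ except with probability $q^{-30}$. Gaussian concentration and $K\ge L$ give $\|f\|\le C\sqrt K$ with the same exceptional probability. Since $f$ lies in the range of $\Pi_A$, these bounds and (19) yield $|A|\le CKL\le m/3$.

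Let $X_j$ be the $j$-th column, and put $u_j=\mathrm{diag}\{a''(\bar\theta)\}X_j$. It follows that the set
$$\Omega=\Big\{g:\ |A|\le m/3,\ \|f\|\le C\sqrt K,\ \max_j|u_j^{\mathrm T}V^{-1}g|\le C\sqrt L\Big\}$$
has probability at least $1-q^{-20}$.

Fix $j$ and $\sigma\in\{-1,1\}$, and put
$$E=\{g:\ \sigma z_j^g\ge\lambda-\eta,\ |\beta^g_{\lambda,j}|\le\eta\}.$$
We show that a short shift along $\sigma u_j$ moves a point out of $E$ and makes $j$ active. Suppose that $g\in E\cap\Omega$ and $g+r\sigma u_j\in\Omega$, where $0<r\le1$. Let $\beta'$ and $z'$ be the solution and score at the shifted point. Let $\check\beta$ be $\beta_\lambda^g$ with its $j$-th component replaced by $\sigma r$, and let $\check z$ be $z^g$ with its $j$-th component replaced by $\sigma\lambda$.

Then $\check z$ is a subgradient of $\lambda\|\cdot\|_1$ at $\check\beta$, and $\|\check z-z^g\|\le\eta$. For $h=\beta'-\check\beta$, monotonicity of subgradients gives $(z'-\check z)^{\mathrm T}h\ge0$. This implies
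$$c\|Xh\|^2\le e^{\mathrm T}Xh+\eta\|h\|,\qquad e=r\sigma u_j-\{a'(X\check\beta)-a'(\theta_\lambda^g)\}.$$
By the mean value theorem,
$$e_i=r\sigma X_{ij}\{a''(\bar\theta_i)-a''(\vartheta_i)\}+\beta^g_{\lambda,j}X_{ij}a''(\vartheta_i),$$
where $\|\vartheta-\bar\theta\|\le C\sqrt K$. Applying (17) to $X_j$ gives
$$\|e\|\le Cr\delta(1+\sqrt{K/m})+C\eta\le C(r\delta+\eta).$$
Since $h$ is $m$-sparse, $|\beta_j'-\sigma r|\le\|h\|\le C(r\delta+\eta)$. Let $r_0$ be a sufficiently large constant multiple of $\eta$. For $r\ge r_0$, we conclude that $\sigma\beta_j'>\eta$. Thus the shifted point is outside $E$, and $j$ is active there.

Put $J=\lfloor1/(r_0\sqrt L)\rfloor$, so that $1\le J\le q$, and define
$$E'=\{g\in E:\ g+\ell r_0\sigma u_j\in\Omega\text{ for }\ell=0,\dots,J\}.$$
The shifts have bounded norms. Applying the Cauchy-Schwarz inequality to their likelihood ratios gives
$$\mathrm P(E\setminus E')\le C(J+1)\mathrm P(\Omega^c)^{1/2}\le Cq^{-9}.$$

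By the preceding argument, the translates $E'+\ell r_0\sigma u_j$, $1\le\ell\le J$, are contained in $\{j\in A\}$. They are disjoint, because an intersection would give a point of $E'$ whose shift by a positive multiple of $r_0\sigma u_j$, at most the $J$-th, lies in $E$. Each translate has probability at least $c\,\mathrm P(E')$. Indeed, for $g\in\Omega$ and $r\le L^{-1/2}$, the ratio of the Gaussian densities is
$$\exp\big(-r\sigma u_j^{\mathrm T}V^{-1}g-r^2u_j^{\mathrm T}V^{-1}u_j/2\big)\ge c.$$
Therefore
$$\mathrm P(E)\le C\eta\sqrt L\,\mathrm P(j\in A)+Cq^{-9}.$$
Summing over $j$ and $\sigma$, and using $\mathrm E|A|\le CK$ and $\eta\ge q^{-1}$, we obtain $\mathrm EN_\eta\le C\eta\sqrt L\,K$.
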